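# Optimal Newton methods under a Lipschitz preconditioned Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodard and Patrinos recently analyzed Newton-type methods under Lipschitz continuity of a nonlinearly preconditioned Hessian. We determine the oracle complexity of convex minimization in this model. For every isotropic reference function satisfying mild regularity conditions, it is given up to a constant factor by one explicit formula. The upper bound is attained by an accelerated method that takes one regularized preconditioned Newton step per iteration. It has the optimal order $\mathcal O(\varepsilon^{-2/7})$ and remains bounded as the initial suboptimality tends to infinity. The matching lower bound has no logarithmic loss and allows derivatives of every order. It applies unless the initial suboptimality exceeds the tolerance by a stretched exponential of the iteration count. Finally, we show that the reference function need not be chosen: a trust-region variant with scalar searches attains the iteration bound of all admissible reference functions at once.

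## 1 Introduction

We consider the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x), \tag{P}$$

with $f$ convex and twice continuously differentiable. If $\nabla^2f$ is $L$-Lipschitz and a minimizer lies within distance $R$ of the starting point, then $\Theta((LR^3/\varepsilon)^{2/7})$ second-order oracle calls are necessary and sufficient to reach suboptimality $\varepsilon$ [3, 5, 10, 13]. This hypothesis already excludes $f(x)=x^4$.

Bodard and Patrinos [4] replace it by a condition adapted to the growth of $f$. For a convex *reference function* $\phi$ with conjugate $\phi^*$, they apply Newton's method to the preconditioned gradient $g$, whose Jacobian $H$ they assume to be $L$-Lipschitz:

$$g(x):=\nabla\phi^*(\nabla f(x)),\qquad H(x):=\nabla^2\phi^*(\nabla f(x))\,\nabla^2f(x).$$

Their regularized step from a point $y$ is $z=y+s$, where

$$H(y)s+L\|s\|s=-g(y). \tag{RPN}$$

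For isotropic $\phi=h(\|\cdot\|)$, they prove that this step finds a point with $\|g\|\le\varepsilon$ in $\mathcal O(\varepsilon^{-3/2})$ iterations. That bound does not need convexity, and it is proportional to the initial suboptimality.

The class is large. With $h=\cosh-1$ it contains all univariate polynomials [4], and also $f(x)=\int_0^{\|x\|}\sinh(t^2)\,dt$, for which $g(x)=\|x\|x$. It is therefore unclear whether acceleration is possible, what the additional generality costs, and how $h$ should be selected.

We address these questions for convex $f$. Put $\psi:=(h^*)'$ and let $\Delta$ bound the initial suboptimality. In the range of Theorem 3.1, the optimal number of oracle calls is, up to a constant factor, the solution $K$ of

$$K^{3/2}=\sqrt L\,R\int_\varepsilon^{\Delta}\psi\Big(\frac{\sqrt K\,u}{R}\Big)^{-1/2}\,\frac{du}{u}. \tag{1}$$

The table evaluates the complexity for the quadratic kernel, for power-type kernels and for the three kernels of [4]. We write $K_0=(LR^3/\varepsilon)^{2/7}$ and $\ell=\ln(\Delta/R)$. The parameter ranges are stated in Corollary 2.5 and Theorem 3.1.

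| Kernel | $\psi(t)$ | Optimal complexity | Upper bound for every $\Delta$ |
|---|---|---|---|
| $x^2/2$ | $t$ | $K_0$ | the same |
| power type, $0<a<1$ | $((1+t)^a-1)/a$ | $K_0+(LR^{2+a}/\varepsilon^a)^{2/(6+a)}$ | the same |
| $h_1=\cosh x-1$ | $\operatorname{arcsinh}t$ | $K_0+(LR^2\ell)^{1/3}$ | $K_0+\sqrt LR$ |
| $h_2=e^{\lvert x\rvert}-\lvert x\rvert-1$ | $\ln(1+t)$ | $K_0+(LR^2\ell)^{1/3}$ | $K_0+\sqrt LR$ |
| $h_3=-\lvert x\rvert-\ln(1-\lvert x\rvert)$ | $t/(1+t)$ | $K_0+(LR^2\ell^2)^{1/3}$ | $K_0+LR^2$ |

**Contributions.**

- We accelerate (RPN) without any search for the momentum parameter (Theorem 2.4). The resulting bound is finite even for $\Delta=\infty$.
- We prove a lower bound that matches it up to a constant (Theorem 3.1). The main tool is a smooth maximum that hides coordinates exactly, while its second and third derivatives are bounded by a dimension-free multiple of its gradient norm.
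- We give a method that knows neither $\phi$ nor $L$ and obeys the same iteration bound, up to a constant factor and an additive logarithm, for every pair $(\phi,L)$ that fits $f$ (Theorem 4.2).

**Notation.** Norms are Euclidean, with the induced norms on matrices and multilinear forms. We write $\operatorname{sgn}(x)=x/\|x\|$ for $x\ne0$ and $s_+=\max\{s,0\}$. The relation $a\asymp b$ means equality up to constant factors. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 1.1 Related work

**Nonlinear preconditioning.** Preconditioning the gradient by $\nabla\phi^*$ goes back to [12], and was developed under anisotropic smoothness in [11, 15]. The second-order model and the step (RPN) are taken from [4], which is the closest earlier work. We know of no previous accelerated method or kernel-dependent lower bound for this model.

**Generalized smoothness.** Other relaxations of Hessian Lipschitz continuity are studied in [7, 9, 17]. Under one such relaxation, Agafonov et al. [1] obtain a linear rate far from the solution and the classical optimal rate near it. For convex $(L_0,L_1)$-smooth functions, the first-order complexity is studied in [16]. A first-order upper bound with a logarithm raised to the power $2/3$, as in the last row of our table, is reported in [18].

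**Accelerated Newton methods.** Our scheme belongs to the Monteiro–Svaiter family [13]. We borrow from Carmon et al. [5] the idea of guessing a parameter, damping the update when the guess is too optimistic, and correcting the guess multiplicatively. We guess the momentum weight instead of the proximal parameter, which removes the dependence on the initial gradient scale.

**Lower bounds.** Ordered maxima and resisting oracles are due to Nemirovski and Yudin [14]. Smoothed maxima were used for higher-order methods in [2, 8], and the sharp bound for the quadratic kernel is in [3]. These constructions bound derivatives in absolute terms. Nonlinear preconditioning calls for bounds relative to the gradient, across many gradient scales.

### 1.2 Properties of the reference function

The following conditions are in force throughout.

**Assumption 1.1.** The reference function is $\phi=h(\|\cdot\|)$ with $h$ even and convex, and $\psi=(h^*)'$ satisfies:

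1. $\psi\in\mathcal C^1[0,\infty)$, $\psi(0)=0$ and $\psi'>0$;
2. $\psi(t)/t$ is nonincreasing;
3. $\psi\in\mathcal C^2(0,\infty)$ and $t^2|\psi''(t)|\le\Gamma\psi(t)$ for some constant $\Gamma$.

The second condition is equivalent to the property, noted in [4] for $h_1,h_2,h_3$, that preconditioned Newton steps are at least as long as ordinary ones. The third is used only for the lower bound. Every kernel in the table qualifies with $\Gamma=2$. For $y\ne0$, with $t=\|y\|$ and $e=y/t$, we have

$$\nabla\phi^*(y)=\psi(t)e,\qquad \nabla^2\phi^*(y)=\frac{\psi(t)}t(I-ee^\top)+\psi'(t)ee^\top,\qquad 0<\psi'(t)\le\frac{\psi(t)}t. \tag{2}$$

**Assumption 1.2.** The function $f\in\mathcal C^2(\mathbb R^n)$ is convex, and $H$ is $L$-Lipschitz with $L>0$.

In particular,

$$\|g(y+s)-g(y)-H(y)s\|\le\tfrac L2\|s\|^2. \tag{3}$$

Fix $x^0$ and $R>0$, and let $f_R:=\min_{\|x-x^0\|\le R}f(x)$. An *$\varepsilon$-solution* is any $x\in\mathbb R^n$ with $f(x)\le f_R+\varepsilon$. This is the usual notion when the ball contains a minimizer. We assume that $f(x^0)-f_R\le\Delta$, where $\Delta\in[\varepsilon,\infty]$.

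## 2 Accelerated preconditioned Newton

### 2.1 Newton steps as cuts

A *cut at $y$* is a triple $(z,p,m)\in\mathbb R^n\times\mathbb R^n\times(0,\infty)$ such that

$$f(x)\ge f(z)+m+\langle p,x-y\rangle\qquad\text{for all }x. \tag{4}$$

Its *depth* is $\delta=m/\|p\|$. By convexity, every point $z$ satisfies (4) with $p=\nabla f(z)$ and $m=\langle p,y-z\rangle$. When this $m$ is positive, we call the triple the cut *generated by* $z$.

**Lemma 2.1.** Under Assumption 1.2, if $\nabla f(y)\neq0$, then (RPN) has a solution. For every solution $s$, the point $z=y+s$ generates a cut of depth

$$\delta\ge\sqrt{\psi(\|\nabla f(z)\|)/(2L)}.$$

The bound involves only the gradient at the new point. The gradient at an extrapolated point $y$ may be vastly larger, and it plays no role.

**Algorithm 1** (accelerated preconditioned Newton method)

*Require:* $x^0$ and $A_0\ge0$. Set $v^0=x^0$ and $\theta_0=1$. For $k=0,1,\dots$:

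1. Set $y^k=(1-\theta_k)x^k+\theta_kv^k$. If $\nabla f(y^k)=0$, return $y^k$.
2. Take a step (RPN) from $y^k$, and let $(z^k,p^k,m_k)$ be the generated cut.
3. If $(1-\theta_k)m_k>\theta_k^2A_k\|p^k\|^2$, the iteration is *full*: set $b_k=A_k/(1-\theta_k)$ and $\theta_{k+1}=2\theta_k$. Otherwise it is *damped*: set $b_k=m_k/(\theta_k^2\|p^k\|^2)$ and $\theta_{k+1}=\theta_k/2$.
4. Set $v^{k+1}=v^k-\theta_kb_kp^k$ and $A_{k+1}=A_k+\theta_kb_k$. Let $x^{k+1}$ be whichever of $x^k$ and $z^k$ has the smaller objective value.

An iteration with $\theta_k=1$ is always damped, so $\theta_k\in\{1,\frac12,\frac14,\dots\}$. We write $\delta_k$ for the depth of the $k$-th cut.

### 2.2 Convergence analysis

The next two lemmas hold whichever cuts are used in step 2.

**Lemma 2.2.** For every $u$, the quantity $E_k=A_k(f(x^k)-f(u))+\frac12\|v^k-u\|^2$ is nonincreasing. A damped iteration decreases it by at least $\delta_k^2/(2\theta_k^2)$.

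**Lemma 2.3.** Let $A_0=R^2/(2\Delta)$ and $J:=\lceil\log_2(2\Delta/\varepsilon)\rceil\le\infty$. Let $r:(0,\infty)\to(0,\infty)$ be nondecreasing, with $r(t)/t$ nonincreasing. Suppose that $Q\ge1$ and $d=R/\sqrt Q$ satisfy

$$\sum_{0\le j<J}\Big\lfloor\frac d{r(2^j\varepsilon/d)}\Big\rfloor\le Q. \tag{5}$$

If $x^K$ is not an $\varepsilon$-solution, then at most $15Q$ damped iterations $k<K$ satisfy

$$\delta_k\ge r\Big(\frac{\delta_k}{\theta_k^2A_{k+1}}\Big). \tag{6}$$

Condition (5) leads to the discrete form of (1). Define

$$\mathcal K:=\min\Bigg\{Q\in\{1,2,\dots\}:\ \sum_{0\le j<J}\Bigg\lfloor\sqrt{\frac{LR^2}{Q\,\psi(2^j\sqrt Q\,\varepsilon/R)}}\Bigg\rfloor\le Q\Bigg\}. \tag{7}$$

All terms vanish for large $Q$, so $\mathcal K$ is finite even if $\Delta=\infty$.

**Theorem 2.4 (Upper bound).** Under Assumption 1.2, Algorithm 1 with $A_0=R^2/(2\Delta)$ finds an $\varepsilon$-solution within $61\,\mathcal K$ iterations.

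The choice $\Delta=\infty$ gives $A_0=0$. The method then needs no knowledge of $R$, $\varepsilon$ or the initial suboptimality.

**Corollary 2.5 (Explicit rates).** If $\Delta\ge4\varepsilon$ and $J\le\mathcal K$, then $\mathcal K$ is within an absolute constant factor of the solution of (1). If $D:=LR^2\ge1$ and $\varepsilon\le R$, the following also hold.

1. For $\psi(t)=((1+t)^a-1)/a$ with $0<a\le1$, and every $\Delta$, we have $\mathcal K\asymp K_0+(LR^{2+a}/\varepsilon^a)^{2/(6+a)}$, with constants depending on $a$.
2. For every $\Delta$, we have $\mathcal K=\mathcal O(K_0+\sqrt D)$ for $h_1,h_2$, and $\mathcal K=\mathcal O(K_0+D)$ for $h_3$.
3. If $\ell=\ln(\Delta/R)\ge\ln(3+D)$ and $J\le\mathcal K$, then $\mathcal K\asymp K_0+(D\ell)^{1/3}$ for $h_1,h_2$, and $\mathcal K\asymp K_0+(D\ell^2)^{1/3}$ for $h_3$.

Thus convergence is superlinear while the gradient is large. In that phase, $k$ iterations reduce the bound on the suboptimality by a factor $\exp(ck^3/D)$ for $h_1,h_2$, and by $\exp(ck^{3/2}/\sqrt D)$ for $h_3$.

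**Remark 2.6 (Ball oracles).** A minimizer of $f$ over a ball of radius $r$ around $y$ is either a global minimizer or generates a cut of depth $r$. Lemma 2.3 with constant $r$ then gives an $\varepsilon$-solution after $\mathcal O(1+\min\{(JR/r)^{2/3},(R/r)^2\})$ ball minimizations. The bounds of [5, 6] contain a full logarithmic factor in place of $J^{2/3}$.

## 3 A matching lower bound

A *local oracle* answers a query $x$ with the germ of $f$ at $x$. In particular, it supplies all derivatives that exist there.

**Theorem 3.1 (Lower bound).** There is a constant $c>0$, depending only on $\Gamma$, with the following property. Suppose that

$$\Delta\ge4\varepsilon,\qquad J\le\mathcal K^{1/6},\qquad n\ge\mathcal K.$$

For every deterministic method making at most $c\mathcal K-1$ local oracle calls, there is an $f$ satisfying Assumption 1.2 and $f(x^0)-\inf f\le\Delta$ on which the method does not return an $\varepsilon$-solution. Moreover:

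1. For $n$ sufficiently large, the same holds with probability at least $\frac12$ for randomized methods whose queries and output stay in a ball of radius independent of $n$.
2. If $\psi''$ is bounded and $\varepsilon\le\min\{LR^3,\sqrt LR^2\}$, then $f$ can be chosen to have a global minimizer within distance $R$ of $x^0$. In this case $c$ depends on $\psi$.

The hypotheses of part 2 hold for all kernels in the table when $D\ge1$ and $\varepsilon\le R$.

The condition $J\le\mathcal K^{1/6}$ permits ratios $\Delta/\varepsilon$ up to about $2^{\mathcal K^{1/6}}$. For quadratic and power-type kernels it is no restriction: the order of $\mathcal K$ does not depend on $\Delta$, so one can apply the theorem with $\Delta=4\varepsilon$. For $h_1,h_2,h_3$ and larger ratios, our upper bound remains valid, but we do not prove that it is sharp.

The theorem shows that the classical bound $K_0$ does not carry over uniformly in the parameters. For example, take $\varepsilon=R$ and $\Delta=(3+D)R$. The kernel $h_1$ then requires order $(D\ln D)^{1/3}$ calls, whereas $K_0=D^{2/7}$.

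The hard function is a smooth maximum of blocks, one for each scale of the suboptimality. Each block is itself a smooth maximum whose coordinates can only be discovered one at a time. A block becomes visible only after the preceding one has been discovered entirely.

## 4 Dispensing with the reference function

By (2), an isotropic preconditioner changes the Newton system only through a scaling and a rank-one term along the gradient. We show that a search over the weight of the gradient in an ordinary trust-region model reproduces this effect.

Fix $y$, and write $t=\|\nabla f(y)\|>0$, $e=\nabla f(y)/t$ and $B=\nabla^2f(y)$. For $\rho>0$ and $\lambda\ge0$, let

$$s(\lambda)\in\operatorname*{argmin}_{\|s\|\le\rho}\ \lambda\langle e,s\rangle+\tfrac12\langle s,Bs\rangle.$$

**Probe**$(\rho,\tau)$, for $0<\tau<t$. Start from the interval $[0,t+\|B\|\rho]$. Repeat the following, with $\lambda$ the midpoint of the current interval and $z=y+s(\lambda)$.

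1. If $\|\nabla f(z)\|\le\tau$, return $z$ as *flat*.
2. If $\langle\operatorname{sgn}\nabla f(z),y-z\rangle\ge\rho/4$, return $z$ as *deep*.
3. If the interval has length at most $\tau^2/(800(\tau+\|B\|\rho))$, report *failure*.
4. If $\langle\operatorname{sgn}\nabla f(z),e\rangle\ge\frac12$, move the left endpoint to $\lambda$. Otherwise move the right endpoint to $\lambda$.

**Lemma 4.1.** If Assumption 1.2 holds for some pair $(\phi,L)$ with $5L\rho^2\le\psi(\tau)$, then Probe$(\rho,\tau)$ does not fail.

**Algorithm 2** (accelerated Newton method without a reference function)

Run Algorithm 1 with $A_0>0$ and the following changes. An iteration with $\theta_k=1$ only sets $\theta_{k+1}=\frac12$, and counts as damped with depth $0$. If $\theta_k\le\frac12$, the cut at $y=y^k$ is obtained as follows.

1. Put $\tau_i=2^{-i}t$ and $\rho_i=1000\,\theta_k^2A_k\tau_i$. Regard $y$ as the flat outcome of probe $0$.
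2. Run Probe$(\rho_i,\tau_i)$ for $i=1,2,\dots$ until one returns a deep point $z$.
3. If probe $i-1$ failed, use the cut generated by $z$.
4. If probe $i-1$ returned a flat point $z'$, set $\alpha=\min\{1,20\tau_i/\|\nabla f(z)\|\}$. Let $z^k$ be the better of $z$ and $z'$, and set
$$p^k=\alpha\nabla f(z)+(1-\alpha)\nabla f(z'),\qquad m_k=\alpha\langle\nabla f(z),y-z\rangle+(1-\alpha)\langle\nabla f(z'),y-z'\rangle.$$

**Theorem 4.2 (Adaptation to the best reference function).** Let $\Delta<\infty$ and $A_0=R^2/(2\Delta)$. For every pair $(\phi,L)$ satisfying Assumptions 1.1 and 1.2, Algorithm 2 finds an $\varepsilon$-solution within $C(\mathcal K+J)$ iterations, where $C$ is absolute. Iteration $k$ uses at most one Hessian, and $\mathcal O(\log^2(2\chi_k))$ gradients and trust-region subproblems with that Hessian. Here

$$\chi_k=\frac{\psi'(0)t+L\rho_0^2}{\psi(t)}+\frac{\|B\|\rho_0}t,$$

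evaluated at $y=y^k$.

For the kernels in the table, $\chi_k$ is bounded by a polynomial in $\|\nabla f(y^k)\|$, $\|\nabla^2f(y^k)\|$, $L$ and $R^2/\varepsilon$. The search cost thus depends on these local quantities, while the number of Hessians does not.

## 5 Conclusion

We have determined, up to constants, the complexity of convex minimization under a Lipschitz preconditioned Hessian for isotropic kernels, in the range of Theorem 3.1. The classical rate $\varepsilon^{-2/7}$ persists, and faster growth of the objective costs an explicit additional term. One method achieves the corresponding iteration bound for all kernels simultaneously.

Three questions remain open: (i) the exact complexity for $h_1,h_2,h_3$ when $J>\mathcal K^{1/6}$; (ii) the analogue of (1) for separable reference functions; and (iii) the practical behavior of the two methods, which we have not tested.

## A Proofs of Section 2

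### A.1 Proof of Lemma 2.1

The matrix $H(y)$ is the product of a positive definite and a positive semidefinite matrix, so its eigenvalues are nonnegative. Hence $s_\lambda=-(H(y)+\lambda I)^{-1}g(y)$ is continuous for $\lambda>0$. It tends to zero as $\lambda\to\infty$, and $\|s_\lambda\|\ge\|g(y)\|/(\|H(y)\|+\lambda)$. Therefore $L\|s_\lambda\|=\lambda$ has a solution, which solves (RPN).

Any solution $s$ of (RPN) is nonzero. By (3), $g(z)$ lies within distance $\frac L2\|s\|^2$ of $-L\|s\|s$. Thus $0<\|g(z)\|\le\frac32L\|s\|^2$, and the angle between $g(z)$ and $-s$ is at most $\pi/6$. Since $\nabla f(z)$ is a positive multiple of $g(z)$, we get $\delta\ge\frac{\sqrt3}2\|s\|$. It follows that $\delta^2\ge\|g(z)\|/(2L)$. ∎

### A.2 Proof of Lemma 2.2

Drop the index $k$ and put $F=f-f(u)$. Both branches of step 3 ensure that $(1-\theta)b\le A$ and $\theta^2b\|p\|^2\le m$.

Since $\theta(v-u)=-(1-\theta)(x-y)-\theta(u-y)$, applying (4) at $x$ and at $u$ gives

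$$\theta\langle p,v-u\rangle\ge m+F(z)-(1-\theta)F(x).$$

Consequently,

$$\tfrac12\|v^+-u\|^2\le\tfrac12\|v-u\|^2-bF(z)+(1-\theta)bF(x)-\tfrac12bm.$$

Moreover, $A^+$ is the sum of the nonnegative numbers $A-(1-\theta)b$ and $b$, so

$$A^+F(x^+)\le(A-(1-\theta)b)F(x)+bF(z).$$

Adding the last two inequalities yields $E^+\le E-\frac12bm$. In a damped iteration, $bm=\delta^2/\theta^2$. ∎

### A.3 Proof of Lemma 2.3

Let $u$ attain $f_R$ in the ball. Then $A_K\varepsilon\le E_K\le E_0\le R^2$. Hence $A_K\le R^2/\varepsilon$, and at most $2Q$ damped iterations have $\delta_k\ge\theta_kd$.

Between two damped iterations with the same parameter $\theta$ there is a full iteration with parameter $\theta/2$. It multiplies $A$ by $(1-\theta/2)^{-1}\ge e^{\theta/2}$. Thus, for $\alpha>0$ and $\omega\ge1$,

$$\#\{k\text{ damped}:\ \theta_k=\theta,\ A_{k+1}\in[\alpha,\omega\alpha]\}\le\frac{1+2\ln\omega}\theta\le\frac{2\sqrt\omega}\theta. \tag{8}$$

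Put $t_k=d/(\theta_kA_{k+1})$. We count the remaining damped iterations that satisfy (6) in two groups.

**Case 1: $t_k\le\varepsilon/d$.** For $\theta_k=\theta$ we have $A_{k+1}\in[d^2/(\theta\varepsilon),R^2/\varepsilon]$, and in particular $\theta Q\ge1$. By (8), there are at most $2Q/\sqrt{\theta Q}$ such iterations. Summing over dyadic $\theta\ge1/Q$ gives at most $2Q/(1-2^{-1/2})\le7Q$.

**Case 2: $t_k>\varepsilon/d$ and $\delta_k<\theta_kd$.** Let $\zeta=\delta_k/(\theta_kd)\in(0,1)$. Condition (6) reads $\delta_k\ge r(\zeta t_k)$, and $r(\zeta t_k)\ge\zeta r(t_k)$. Hence

$$1/\theta_k\le d/r(t_k).$$

Let $n_j$ denote the $j$-th term of (5). Since $1/\theta_k$ is an integer, $1/\theta_k\le n_0\le Q$. If $\Delta<\infty$, this gives $t_k\le dQ/A_0=2\Delta/d\le2^J\varepsilon/d$.

So in all cases $t_k\in(2^j\varepsilon/d,2^{j+1}\varepsilon/d]$ for some $j<J$, and then $1/\theta_k\le n_j$. For fixed $j$ and $\theta$, (8) with $\omega=2$ allows at most $3/\theta$ iterations. Summing over dyadic $\theta$ and then over $j$ gives at most $6\sum_jn_j\le6Q$.

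The three counts add up to at most $15Q$. ∎

### A.4 Proof of Theorem 2.4

For every $\mu\ge1$, definition (7) and the monotonicity of $\psi$ show that (5) holds with

$$r=\sqrt{\psi/(\mu L)},\qquad Q=\mu\mathcal K. \tag{9}$$

Take $\mu=2$. In a damped iteration, $A_{k+1}\ge b_k=\delta_k/(\theta_k^2\|p^k\|)$. Together with Lemma 2.1, this gives (6).

If $x^K$ is not an $\varepsilon$-solution, there are therefore at most $30\mathcal K$ damped iterations before $K$. Since $\theta_K\le\theta_0$, full iterations do not outnumber damped ones. Hence $K\le60\mathcal K$. ∎

### A.5 Proof of Corollary 2.5

Write $\tau=\sqrt Q\,\varepsilon/R$. Removing the floors changes the sum in (7) by at most $J$. Suppose that $3\le J\le\mathcal K$. The defining inequality holds at $Q=\mathcal K$ and fails at $Q=\mathcal K-1$, so

$$\mathcal K^{3/2}\asymp\sqrt D\,\Sigma,\qquad \Sigma:=\sum_{j<J}\psi(2^j\tau)^{-1/2}\ \text{ at }Q=\mathcal K. \tag{10}$$

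Since $\psi(t)\le\psi(2t)\le2\psi(t)$, the sum $\Sigma$ is comparable to the integral in (1) at $K=\mathcal K$. That integral is nonincreasing in $K$, which proves the first assertion.

*Part 1.* Here $\psi(t)\asymp\min\{t,t^a\}$. The sum without floors is comparable to its first term, and that term is at most $2\mathcal K$ at $Q=\mathcal K$. Thus $\mathcal K$ is comparable to the solution of $Q^3=D\max\{\tau^{-1},\tau^{-a}\}$, as claimed.

*Part 2.* The terms with $2^j\tau\le1$ sum to at most $C\sqrt{D/(Q\tau)}$. This is at most $Q/2$ when $Q\ge CK_0$. For $h_1,h_2$, the $i$-th remaining term is at most $\lfloor C\sqrt{D/(Qi)}\rfloor$. These terms sum to at most $CD/Q$, which is at most $Q/2$ when $Q\ge C\sqrt D$. For $h_3$, they vanish when $Q>2D$.

*Part 3.* Let $\nu=\frac12$ for $h_1,h_2$, and $\nu=1$ for $h_3$. Then $\psi(t)^{-1/2}\asymp(1+\ln t)^{\nu-1}$ for $t\ge1$. All arguments in $\Sigma$ are at most $2\sqrt{\mathcal K}e^\ell$, and at least $c\ell$ of them exceed $1$. Therefore

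$$c\big(\tau^{-1/2}+\ell(\ell+\ln\mathcal K)^{\nu-1}\big)\le\Sigma\le C\big(\tau^{-1/2}+(\ell+\ln\mathcal K)^\nu\big).$$

If $\ln\mathcal K\le\ell$, the claim follows from (10). Otherwise $\mathcal K>\max\{D,\ell\}$, and the last term contributes only $\mathcal O(\sqrt{\mathcal K}\ln\mathcal K)$ to (10). Then $\mathcal K\asymp K_0$ and $(D\ell^{2\nu})^{1/3}\le\mathcal K$, so the claim holds again. ∎

## B Proofs of Section 3

### B.1 A one-sided smooth maximum

Let $\xi$ be a random variable with density $\xi^2e^{-\xi}/2$ on $[0,\infty)$, so that $\mathbb E\xi=3$. Define $\varsigma(s)=\mathbb E(s+3-\xi)_+$. With $\tau=(s+3)_+$,

$$1-\varsigma'(s)=e^{-\tau}\big(1+\tau+\tfrac{\tau^2}2\big),\qquad\varsigma''(s)=e^{-\tau}\tfrac{\tau^2}2,\qquad\varsigma'''(s)=e^{-\tau}\big(\tau-\tfrac{\tau^2}2\big).$$

Thus $\varsigma$ is convex and $\mathcal C^3$, vanishes for $s\le-3$, and satisfies $\varsigma(s)\ge s_+$. Furthermore,

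$$\max\{\varsigma''(s),|\varsigma'''(s)|\}\le1-\varsigma'(s)\le\varsigma(s)-s\le2e^{-s/2}. \tag{11}$$

For the middle inequality, note that $\varsigma(s)-s=\mathbb E(\xi-s-3)_+$ equals $e^{-\tau}(3+2\tau+\tau^2/2)$ when $s\ge-3$. The last follows from $x_+\le e^{x/2}$ and $\mathbb Ee^{\xi/2}=8$.

Given arguments $w_1,\dots,w_m$ and widths $\eta_i>0$, define

$$U_m=w_m,\qquad U_i=w_i+\eta_i\varsigma(s_i),\qquad s_i=(U_{i+1}-w_i)/\eta_i.$$

We call $U_1$ the *nested maximum*. It is convex, nondecreasing and $\mathcal C^3$, and adding a constant to all arguments adds that constant to $U_1$. Also $U_i\ge\max\{w_i,U_{i+1}\}$, and backward induction gives

$$w_{l+1}\le w_l-3\eta_l\ \text{ for all }i\le l<m\quad\Longrightarrow\quad U_i=w_i. \tag{12}$$

The gradient $q=\nabla U_1$ is a probability vector. Indeed, with $\pi_i=\prod_{l<i}\varsigma'(s_l)$, we have $q_i=\pi_i(1-\varsigma'(s_i))=\pi_i-\pi_{i+1}$ for $i<m$, and $q_m=\pi_m$.

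Let dots denote derivatives along a straight line in $w$. Then

$$\ddot U_i=\varsigma'\ddot U_{i+1}+\eta_i\varsigma''\dot s_i^2,\qquad \dddot U_i=\varsigma'\dddot U_{i+1}+3\varsigma''\dot s_i\ddot U_{i+1}+\eta_i\varsigma'''\dot s_i^3.$$

Unrolling these recursions and using (11), we obtain

$$0\le\ddot U_1\le\sum_{i<m}q_i\eta_i\dot s_i^2,\qquad|\dddot U_1|\le\sum_{i<m}q_i\big(3|\dot s_i|\ddot U_{i+1}+\eta_i|\dot s_i|^3\big). \tag{13}$$

By polarization, bounds along lines give bounds on the norms of the derivatives, up to absolute constants.

**Lemma B.1.** The nested maximum $U$ with unit widths satisfies $\|\nabla^2U\|+\|\nabla^3U\|\le C\|\nabla U\|$, with $C$ independent of $m$.

*Proof.* Put $\gamma=\|q\|$ and $\gamma_i=\|\nabla U_{i+1}\|$. Then $\gamma_i\le1$, $\pi_{i+1}\gamma_i\le\gamma$ and $\pi_i\le\pi_{i+1}+\gamma$. Hence $\gamma_i(\pi_i+\gamma)\le3\gamma$, and

$$\sum_{i<m}q_i\gamma_i^2\le9\gamma^2\sum_{i<m}\frac{\pi_i-\pi_{i+1}}{(\pi_i+\gamma)^2}\le9\gamma^2\int_0^\infty\frac{dt}{(t+\gamma)^2}=9\gamma.$$

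Along a unit direction $a$, we have $|\dot s_i|\le|a_i|+\gamma_i\le2$ and $\sum_iq_ia_i^2\le\gamma$. Therefore $\sum_iq_i\dot s_i^2\le20\gamma$, and (13) gives $\ddot U_1\le20\gamma$.

Applying this bound to the shorter nested maximum $U_{i+1}$ gives $\ddot U_{i+1}\le20\gamma_i$. By (13) and Cauchy–Schwarz, $|\dddot U_1|\le60\sqrt{20\cdot9}\,\gamma+40\gamma$. ∎

**Lemma B.2.** Let $F_1\ge\dots\ge F_N>0$ and $M>0$. Let $\Phi(u)$ be the nested maximum of

$$F_1(1+u_1),\ \dots,\ F_N(1+u_N),\ 0$$

with widths $\eta_j=F_j/M$. Put $\Lambda=\sum_j\partial_j\Phi=\sum_{j\le N}q_jF_j$. Then, for $\|a\|_\infty,\|a'\|_\infty\le1$,

$$|\nabla^2\Phi[a,a']|\le4M\Lambda,\qquad|\nabla^3\Phi[a,a,a]|\le32M^2\Lambda,\qquad0<\Lambda\le M\Phi.$$

*Proof.* Along $a$ we have $|\dot U_{j+1}|\le F_j$, so $|\dot s_j|\le2M$. By (13), $\ddot U_1\le4M\Lambda$, and likewise $\ddot U_{j+1}\le4MF_j$. Cauchy–Schwarz for the form $\nabla^2\Phi$ gives the first claim, and (13) gives the second. Finally, $q_1>0$, and (11) yields $q_jF_j\le M(U_j-U_{j+1})$. Summing over $j$ gives the third claim. ∎

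### B.2 Proof of Theorem 3.1

Take $x^0=0$. Constants depend only on $\Gamma$. Let $\kappa\in(0,\frac14]$ be a small constant, fixed below. We may assume that $\mathcal K$ exceeds a constant depending on $\kappa$, because otherwise the claim is vacuous for small $c$.

**Parameters.** Put

$$Q=\mathcal K-1,\qquad d=R/\sqrt Q,\qquad\beta(F)=d\sqrt{L/\psi(F/d)},\qquad N_0=\lfloor\log_4(\Delta/\varepsilon)\rfloor.$$

Then $1\le N_0\le J\le2N_0+3$. The function $\beta$ is nonincreasing and satisfies $\beta(F)\le2\beta(4F)$. By minimality of $\mathcal K$,

$$Q<\sum_{j<J}\beta(2^j\varepsilon)\le7W,\qquad W:=\sum_{l=1}^{N_0}\beta(4^l\varepsilon).$$

Let $N\ge1$ be the largest $l\le N_0$ with $\beta(4^l\varepsilon)\ge W/(2J)$. The first $N$ terms carry at least half of $W$. For $1\le j\le N$, set

$$F_j=4^{N+1-j}\varepsilon,\qquad B_j=\lfloor\kappa Q\beta(F_j)/W\rfloor,\qquad T=\sum_jB_j,\qquad M=13\mathcal K^{1/6}.$$

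For large $\mathcal K$ we have $\kappa Q\ge2J$, so every $B_j\ge1$. It follows that

$$\kappa Q/4\le T\le\kappa Q,\qquad B_j\le7\kappa\beta(F_j),\qquad\beta(F_1)\ge Q/(14J). \tag{14}$$

**The function.** Split $x\in\mathbb R^T$ into consecutive blocks $x^{[j]}\in\mathbb R^{B_j}$. With $U$ and $\Phi$ from Lemmas B.1 and B.2, define

$$u_j(x)=\frac1{8B_j}\,U\Big(\big(8B_jx_i^{[j]}/d-4(i-1)\big)_{i=1}^{B_j}\Big),\qquad f=\Phi(u_1,\dots,u_N).$$

The function $f$ is nonnegative, convex and $\mathcal C^3$. By (12), $u_j(0)=0$ and $f(0)=F_1\le\Delta$.

The point $x^\circ=-2d\,(1,\dots,1)$ has norm $2d\sqrt T\le R$. At this point every $u_j$ equals $-2$, so $s_j\ge M$ in the outer maximum. Since $U_j-U_{j+1}=\eta_j(\varsigma(s_j)-s_j)$ and $N\le\mathcal K^{1/6}$, (11) gives

$$f_R\le f(x^\circ)\le\frac{2e^{-M/2}}M\sum_jF_j\le\varepsilon e^{-5\mathcal K^{1/6}}=:\zeta<\varepsilon/2. \tag{15}$$

**Lipschitz continuity of $H$.** Let $q$ be the weight vector of the outer maximum. Put $t=\|\nabla f\|$ and $t_j=q_jF_j\|\nabla u_j\|$, so that $t^2=\sum_jt_j^2$. Because $\nabla U$ is a probability vector, $1/(d\sqrt{B_j})\le\|\nabla u_j\|\le1/d$. Consequently,

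$$t_j\le F_j/d,\qquad0<t\le\Lambda/d\le F_1/d,\qquad\Lambda\le d\sum_jt_j\sqrt{B_j}\le d\,t\sqrt T.$$

Lemma B.1 gives $\|\nabla^ku_j\|\le C(B_j/d)^{k-1}\|\nabla u_j\|$ for $k=2,3$. Along a unit direction in $x$, we thus have $\|\dot u\|_\infty\le1/d$ and $\|\ddot u\|_\infty\le CT/d^2$. The chain rule reads

$$\ddot f=\langle\nabla\Phi,\ddot u\rangle+\nabla^2\Phi[\dot u,\dot u],\qquad\dddot f=\langle\nabla\Phi,\dddot u\rangle+3\nabla^2\Phi[\dot u,\ddot u]+\nabla^3\Phi[\dot u,\dot u,\dot u].$$

The blocks are orthogonal, so Lemma B.2 yields

$$\|\nabla^2f\|\le\frac Cd\Big(\max_jt_jB_j+tM\sqrt T\Big),\qquad\|\nabla^3f\|\le\frac C{d^2}\Big(\max_jt_jB_j^2+tM(T+M)\sqrt T\Big). \tag{16}$$

Write $\nabla\phi^*(y)=\omega(\|y\|)y$ with $\omega(t)=\psi(t)/t$. Then $|\omega'|\le\psi/t^2$ and $t\omega''=\psi''-2\omega'$. Hence, at $\|y\|=t$,

$$\|\nabla^2\phi^*(y)\|=\psi(t)/t,\qquad\|\nabla^3\phi^*(y)\|\le C(|\omega'|+t|\omega''|)\le C\psi(t)/t^2.$$

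Differentiating $H$, and using (16) and $t_j\le t$, we find

$$\|DH\|\le\frac C{d^2}\Big(\max_j\frac{\psi(t)}t\,t_jB_j^2+\psi(t)\big(M(T+M)\sqrt T+M^2T\big)\Big).$$

Now $t_j\psi(t)/t\le\psi(t_j)\le\psi(F_j/d)=Ld^2/\beta(F_j)^2$. By (14), the first term contributes at most $C\kappa^2L$.

For the second term, (14) and $J\le\mathcal K^{1/6}$ give

$$\psi(t)\le Ld^2(14J/Q)^2\le CLd^2Q^{-5/3},\qquad M(T+M)\sqrt T+M^2T\le C\sqrt\kappa\,Q^{5/3}.$$

Altogether $\|DH\|\le C\sqrt\kappa\,L$, with $C$ independent of $\kappa$. We fix $\kappa$ so that this is at most $L$.

**Hidden coordinates.** Let $\iota=d/(16T)$. For $1\le m\le T$, consider the open set

$$\Omega_m=\{x:\ |x_i|<\iota\text{ for all }i\ge m\}.$$

We claim that

$$f(x)=f(x_1,\dots,x_m,0,\dots,0)\ge2\varepsilon\qquad\text{on }\Omega_m. \tag{17}$$

Suppose that coordinate $m$ is entry $i$ of block $j$. From position $i$ on, consecutive arguments of the inner maximum drop by at least $3$. By (12), $U_i=w_i\ge-4B_j$. Hence $u_j\ge-\frac12$, and $u_j$ does not depend on later coordinates. The same argument gives $|u_l|\le\frac1{16}$ for $l>j$.

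From position $j$ on, consecutive arguments of the outer maximum therefore drop by at least $(\frac12-\frac{17}{64})F_l\ge3F_l/M$. By (12), its $j$-th tail equals $F_j(1+u_j)$, which is at least $2\varepsilon$. This proves (17).

**Deterministic methods.** Let $V\in\mathbb R^{n\times T}$ have orthonormal columns $v_1,\dots,v_T$, and put $f_V(x)=f(V^\top x)$. By isotropy, its preconditioned gradient is $Vg(V^\top x)$. So $f_V$ satisfies Assumption 1.2 and the same bounds on function values as $f$.

Treat the output of the method as its last query. After the $m$-th query, choose $v_m$ orthogonal to the first $m$ queries and to $v_1,\dots,v_{m-1}$. Choose any unused columns orthogonal to all queries. This is possible because $n\ge2T$.

The image of query $m$ under $V^\top$ then lies in $\Omega_m$. By (17), the germ of $f_V$ at that query depends only on $v_1,\dots,v_m$, so the answers are consistent with the later choices. Moreover, $f_V\ge2\varepsilon$ at each of the first $T$ queries. By (15), none of them is an $\varepsilon$-solution. Since $T\ge\kappa\mathcal K/8$, the main assertion follows.

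**Part 1.** Draw $V$ uniformly. Consider the simulated run in which query $m$ is answered using the function

$$x\mapsto f(\langle v_1,x\rangle,\dots,\langle v_m,x\rangle,0,\dots,0).$$

Its $m$-th query $x_m'$ depends only on $v_1,\dots,v_{m-1}$ and on the method's random seed. If all queries have norm at most $R'$, then $\mathbb E\langle v_i,x_m'\rangle^2\le R'^2/(n-T)$ for $i\ge m$.

Hence, with probability at least $1-T^2R'^2/((n-T)\iota^2)$, we have $V^\top x_m'\in\Omega_m$ for all $m\le T$. On this event the simulated and true runs coincide by (17), and the method fails. For large $n$, averaging over $V$ gives a fixed instance with failure probability at least $\frac12$.

**Part 2.** Fix a smooth, convex, nondecreasing function $\Theta$ that is constant on $(-\infty,1]$ and equals the identity on $[2,\infty)$. Put $\tilde f=\zeta\,\Theta(f/\zeta)$. By (15), $x^\circ$ minimizes $\tilde f$, and the minimum lies in $[\zeta,2\zeta]$. Since $\tilde f=f$ where $f>2\zeta$, the arguments above still apply. It remains to check the Lipschitz bound on $\{f<3\zeta\}$.

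On that set, Lemma B.2 gives $t\le\Lambda/d\le3M\zeta/d$. By (16) and the chain rule, $\|\nabla^k\tilde f\|\le\mathcal K^C\zeta/R^k$ for $k=1,2,3$.

Boundedness of $\psi''$ bounds both $\omega'$ and $t\omega''$. Thus $\nabla^2\phi^*$ is bounded and globally Lipschitz. The local Lipschitz constant of the preconditioned Hessian of $\tilde f$ is therefore at most

$$C_\psi\,\mathcal K^C\Big(\frac\zeta{R^3}+\frac{\zeta^2}{R^4}\Big)\le2C_\psi\,\mathcal K^Ce^{-5\mathcal K^{1/6}}L.$$

This is at most $L$ once $\mathcal K$ exceeds a constant depending on $\psi$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

The trust-region solution $s=s(\lambda)$ satisfies $\lambda e+Bs+\mu s=0$, where $\mu\ge0$ and $\mu=0$ unless $\|s\|=\rho$. For $\lambda>0$ we also have $\langle e,s\rangle\le0$.

Put $\omega=\psi(t)/t$ and $\beta=\psi'(t)/\omega\in(0,1]$. By (2),

$$g(y)+H(y)s=\omega\big(-\mu s+\gamma(\lambda)e\big),\qquad\gamma(\lambda):=t-\lambda-(1-\beta)\langle e,Bs(\lambda)\rangle. \tag{18}$$

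At the initial endpoints, $\gamma(0)=t>0$ and $\gamma(t+\|B\|\rho)\le0$.

Adding the optimality inequalities for $s=s(\lambda)$ and $s'=s(\lambda')$ gives $\langle B(s-s'),s-s'\rangle\le2\rho|\lambda-\lambda'|$. Thus

$$|\gamma(\lambda)-\gamma(\lambda')|\le|\lambda-\lambda'|+\sqrt{2\|B\|\rho\,|\lambda-\lambda'|}. \tag{19}$$

Consider a trial point $z$ that is neither flat nor deep. Put $w=\operatorname{sgn}\nabla f(z)$ and $\hat s=-s/\rho$. Then $\|g(z)\|>\psi(\tau)$ and $\langle w,\hat s\rangle<\frac14$. By (3) and (18),

$$w=a\hat s+be+\zeta,\qquad a\ge0,\qquad b=\frac{\omega\gamma(\lambda)}{\|g(z)\|},\qquad\|\zeta\|\le0.1,$$

where $a=0$ or $\|\hat s\|=1$. We show that step 4 of the probe detects the sign of $b$.

- If $b\ge0$, then $a,b\le1.1$ because $\langle\hat s,e\rangle\ge0$. Taking the inner product with $w$ gives $0.9\le1.1/4+b\langle w,e\rangle$. Hence $\langle w,e\rangle>\frac12$.
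- If $b<0$, then $\langle a\hat s+be,\hat s-e\rangle=(a-b)(1-\langle\hat s,e\rangle)\ge0$. Hence $\langle w,e\rangle\le\langle w,\hat s\rangle+0.2<\frac12$.

So $\gamma$ stays nonnegative at the left endpoint and nonpositive at the right one. If the probe failed, (19) would give $|\gamma(\lambda)|\le\tau/10$ at the last midpoint. Since $\omega\le\psi(\tau)/\tau$, this implies $|b|\le0.1$ and hence $\|w-a\hat s\|\le0.2$. Then $a\le1.2$ and $a\langle w,\hat s\rangle\ge0.8$, which contradicts $\langle w,\hat s\rangle<\frac14$. ∎

### C.2 Proof of Theorem 4.2

**Cost of an iteration.** Suppose that $2^i\ge5\chi_k$. Then $5L\rho_i^2\le2^{-i}\psi(t)\le\psi(\tau_i)$, so probe $i$ does not fail. By (2) and (3), each of its trial points satisfies

$$\|g(z)\|\ge\psi(t)\Big(1-\frac{\|B\|\rho_i}t-\frac1{10}\Big)\ge0.7\,\psi(t)>\psi'(0)\tau_i\ge\psi(\tau_i).$$

No trial point is flat, so the probe returns a deep point. Thus at most $\lceil\log_2(5\chi_k)\rceil$ probes are run. Probe $i$ uses $\mathcal O(i+\log(1+\|B\|\rho_0/t))$ bisection steps, which proves the cost bound.

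**Number of iterations.** Let probe $i$ be the first deep one, and write $\rho=\rho_i$ and $\tau=\tau_i$.

Suppose first that probe $i-1$ was flat. Then $\|\nabla f(z')\|\le2\tau$ and $\|y-z'\|\le2\rho$. The triple in step 4 satisfies (4), by taking a convex combination of the inequalities for $z$ and $z'$.

- If $\alpha<1$, then $\|p^k\|\le22\tau$ and $m_k\ge5\tau\rho-4\tau\rho=\tau\rho$.
- If $\alpha=1$, then $0<\|p^k\|\le20\tau$ and $m_k\ge\|p^k\|\rho/4$.

In both cases $m_k>0$ and $m_k\ge\|p^k\|^2\rho/(484\tau)$. Since $\rho/\tau=1000\,\theta_k^2A_k$ and $\theta_k\le\frac12$, the iteration is full.

Hence, in a damped iteration with $\theta_k\le\frac12$, probe $i-1$ must have failed. Lemma 4.1 and $\rho/4\le\delta_k\le\rho$ give

$$320L\delta_k^2\ge5L(2\rho)^2>\psi(2\tau)\ge\frac1{500}\,\psi\Big(\frac{\delta_k}{\theta_k^2A_{k+1}}\Big).$$

So (6) holds for the choice (9) with $\mu=160000$. If $x^K$ is not an $\varepsilon$-solution, Lemma 2.3 bounds the number of these iterations by $15\mu\mathcal K$.

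Between two iterations with $\theta_k=1$, a full iteration doubles $A$. Since $A_K/A_0\le2\Delta/\varepsilon$, there are at most $J+1$ iterations with $\theta_k=1$. Full iterations do not outnumber damped ones, so $K\le2(15\mu\mathcal K+J+1)$. ∎
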